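# THE SECOND GOOD–GASKINS DENSITY ESTIMATE IN UP TO THREE DIMENSIONS: A SHARP THRESHOLD BETWEEN POSITIVITY AND COMPACT SUPPORT

Claude

*Autonomous unpublished manuscript*

The second estimate of Good and Gaskins maximizes the likelihood of a density, penalized by the first and second derivatives of its square root. De Montricher, Tapia and Thompson proved that on the real line it exists and is unique. They also gave an example in which the alternate approach, which lets the square root change sign, fails to produce it. Here the form of the estimate is determined for every sample in $R^d$, $d\le 3$; for $d\ge4$ there is no estimate. When the ratio of the two penalty weights is fixed there is an explicit critical weight, which is infinite if the first derivative is not penalized. At or above this weight the estimate is positive everywhere and the alternate approach is correct. Below it the estimate has compact support and the alternate approach is never correct. We bound the distance to which the support extends from the sample, with the best possible leading constant. As the weight increases to a finite critical value, the support is asymptotically a ball whose radius has the order of the inverse square root of the difference. On the line, the square root of a compactly supported estimate from $N$ observations is an exponential-trigonometric spline with at most $2N$ knots besides the sample points. The main tool is a vanishing theorem for a homogeneous obstacle problem of fourth order.

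*Key words and phrases.* Density estimation, penalized likelihood, compact support, obstacle problem, gradient estimate, spline.

**1. Introduction.** Let $x_1,\dots,x_N$ be a sample from an unknown probability density on $R^d$, and let $X$ be the set of sample points. Ties are allowed. Given $\alpha\ge0$ and $\beta>0$, define on the Sobolev space $H^2=H^2(R^d)$ the penalty

$$\Phi(u)=\alpha\int|\nabla u|^2+\beta\int(\Delta u)^2. \tag{1.1}$$

The *second maximum penalized likelihood estimate* of Good and Gaskins (1971), denoted by $\hat f$, is defined by the problem

$$\begin{gathered}\text{maximize}\quad \prod_{i=1}^N f(x_i)\exp(-\Phi(f^{1/2}));\quad\text{subject to}\\ f\ge0,\qquad f^{1/2}\in H^2\qquad\text{and}\qquad \int f=1 .\end{gathered} \tag{1.2}$$

The square root here is the nonnegative one. In the *alternate approach* this requirement is dropped, and one reports the square of a solution of

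$$\begin{gathered}\text{maximize}\quad \prod_{i=1}^N u(x_i)^2\exp(-\Phi(u));\quad\text{subject to}\\ u\in H^2\qquad\text{and}\qquad \int u^2=1 .\end{gathered} \tag{1.3}$$

De Montricher, Tapia and Thompson (1975) studied these problems for $d=1$. They described the first estimate of Good and Gaskins, which corresponds to $\beta=0$, completely: it exists, is unique, is a positive exponential spline, and is given by the alternate approach. For the second estimate they proved existence and uniqueness (their Proposition 4.6), and showed by the example $N=1$, $\alpha=0$ that the alternate approach can fail. This leaves open what the second estimate looks like, for which data the alternate approach is correct, and what happens in several dimensions.

A computation with kernels indicates where the answer should change. Put $a=\alpha/(2\beta)$. After division by $\beta$, the Euler equations of (1.2) and (1.3) involve the operator

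$$L_\lambda=\Delta^2-2a\Delta+\lambda, \tag{1.4}$$

where $\lambda$ is a Lagrange multiplier. For $\lambda>0$ let $K_\lambda$ be the function with Fourier transform $(|\xi|^4+2a|\xi|^2+\lambda)^{-1}$. When also $\lambda\ge a^2$, define nonnegative numbers $b,\kappa,\omega$ by

$$b^2=\lambda-a^2,\qquad \kappa^2=\tfrac12(\lambda^{1/2}+a),\qquad \omega^2=\tfrac12(\lambda^{1/2}-a). \tag{1.5}$$

Then $(\kappa+i\omega)^2=a+ib$, $\ \omega\le\kappa$, $\ a\le\kappa^2$ and $\kappa^4\le\lambda\le4\kappa^4$. Let $M_\kappa$ be the function with Fourier transform $(|\xi|^2+\kappa^2)^{-2}$.

LEMMA 1.1. *Let $d\le3$ and $\lambda>0$. If $\lambda\le a^2$, then $K_\lambda$ is positive everywhere. If $\lambda\ge a^2$, then*

$$|K_\lambda|\le M_\kappa\le 8\kappa^4\,M_\kappa*M_\kappa , \tag{1.6}$$

*and for $d=3$, with $r=|x|$ and the last quotient read as $1$ when $\omega r=0$,*

$$M_\kappa(x)=\frac{e^{-\kappa r}}{8\pi\kappa},\qquad K_\lambda(x)=\frac{e^{-\kappa r}}{8\pi\kappa}\cdot\frac{\sin\omega r}{\omega r}. \tag{1.7}$$

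*The kernels for $d<3$ are obtained from those for $d=3$ by integrating out $3-d$ coordinates.*

PROOF. Integrating out coordinates restricts the Fourier transform to a subspace. This gives the last assertion and reduces the others to $d=3$. There $e^{-zr}/(4\pi r)$ has Fourier transform $(|\xi|^2+z^2)^{-1}$ whenever $\operatorname{Re}z>0$.

If $\lambda\le a^2$, then $K_\lambda$ is the convolution of two such functions with $z^2=a\pm(a^2-\lambda)^{1/2}>0$, and is positive. If $\lambda>a^2$, then $K_\lambda$ is $-1/b$ times the imaginary part of the function with $z=\kappa+i\omega$. Since $b=2\kappa\omega$, we obtain the second formula in (1.7), and the first follows on letting $\omega\to0$. Two differentiations with respect to $\kappa^2$ give

$$M_\kappa*M_\kappa=(8\kappa^4)^{-1}\left(1+\kappa r+\tfrac13\kappa^2r^2\right)M_\kappa ,$$

and (1.6) follows. ∎

For $\lambda>a^2$ the kernel oscillates, so one expects the nonnegativity constraint to intervene. How it does so is less clear. On the line a nonnegative member of $H^2$ can be cut off at a zero without leaving $H^2$, and consequently the first zero beyond the sample ends the support. In the plane or in space a zero separates nothing. The estimate might conceivably touch zero on a thin set and continue to infinity in ever smaller bumps. Their smallness is of no help, because away from the sample the optimality conditions are invariant under multiplication by positive constants. We shall show that this behavior never occurs.

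In Section 2 existence and uniqueness are extended to $d\le3$, which is the exact range, and we define a critical weight $\beta_c\in(0,\infty]$ depending only on $a$ and the sample. For $\beta\ge\beta_c$ the estimate is shown to be positive and the alternate approach correct. This section adapts the methods of de Montricher, Tapia and Thompson.

In Section 3, which contains the main new argument, we study the obstacle problem for $L_\lambda$ with $\lambda>a^2$. We prove that a solution in a ball of radius greater than $(1+\varepsilon)\pi/\omega+C(d,\varepsilon)/\kappa$ vanishes at the center, however large it is elsewhere.

In Section 4 we deduce that for $\beta<\beta_c$ the estimate has compact support and the alternate approach fails. We also bound the support from the inside, which shows that the constant $\pi$ is sharp. The conclusions are collected in Theorem 4.1 and its two corollaries. They hold for every sample; sampling properties such as rates of convergence are not considered.

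We close the introduction with an account of earlier work. The statistical theory of the first estimate is due to Klonias (1982) and Eggermont and LaRiccia (1999). Klonias (1984) and, in several dimensions, Kozdoba, Perets and Mannor (2023) penalize higher derivatives of a root of the density and obtain squares of kernel sums. The root in these works need not be nonnegative everywhere, so their estimates are of the type (1.3). We know of no earlier description of the solution of (1.2) when the constraint is active.

The regularity theory of the biharmonic obstacle problem goes back to Frehse (1973) and Caffarelli and Friedman (1979), and Lemma 3.1 below follows the latter paper. The compact support theorems of Bernis (1984) for equations of higher order rely on an absorption term of lower homogeneity than the principal part, which is absent here. For a homogeneous parabolic problem of obstacle type on the line, a compactly supported source solution was found by Bernis, Hulshof and Quirós (2000). Our gradient estimate uses the method of Cheng and Yau (1975) and Li and Yau (1986). Related pointwise inequalities for positive solutions of fourth order equations, without an obstacle, are in Fazly, Wei and Xu (2015), Ngô, Nguyen and Phan (2018), and Jiang, Li and Wang (2026).

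**2. The estimator in several dimensions and the critical weight.** Fix the sample and $a\ge0$, and let $d\le3$ unless stated otherwise. For $\lambda>0$ the norm

$$\|v\|_\lambda^2=\int\left[(\Delta v)^2+2a|\nabla v|^2+\lambda v^2\right]$$

makes $H^2$ a Hilbert space of continuous functions with reproducing kernel $K_\lambda(x-y)$. Put

$$J_\lambda(v)=\sum_{i=1}^N\log v(x_i)^2-\|v\|_\lambda^2 .$$

If $\int u^2=1$, then

$$J_\lambda(\beta^{1/2}u)=\sum_{i=1}^N\log u(x_i)^2-\Phi(u)+N\log\beta-\lambda\beta . \tag{2.1}$$

We use Proposition 2.1 of de Montricher, Tapia and Thompson (1975), which states the following. Let $D$ be a closed convex set in a reproducing kernel Hilbert space, whose members are nonnegative on $X$ and which has a member positive on $X$. Then $\prod v(x_i)\exp(-\|v\|^2)$ has exactly one maximizer in $D$. Taking the norm $2^{-1/2}\|\cdot\|_\lambda$, we see that $J_\lambda$ has a unique maximizer $v_\lambda$ among the nonnegative members of $H^2$. Clearly $v_\lambda$ is positive on $X$.

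PROPOSITION 2.1. *We have $\|v_\lambda\|_\lambda^2=N$ and*

$$L_\lambda v_\lambda=\sum_{i=1}^N\frac{\delta_{x_i}}{v_\lambda(x_i)}+\mu , \tag{2.2}$$

*where $\mu$ is a nonnegative Radon measure carried by the zero set of $v_\lambda$. Moreover, for all nonnegative $\eta\in H^2$,*

$$J_\lambda(\eta)\le J_\lambda(v_\lambda)-\|\eta-v_\lambda\|_\lambda^2 . \tag{2.3}$$

PROOF. Write $v=v_\lambda$. Differentiation along the segment from $v$ to a nonnegative $\eta$ gives

$$\sum_i\frac{\eta(x_i)-v(x_i)}{v(x_i)}\le\langle v,\eta-v\rangle_\lambda .$$

Together with the concavity of the logarithm this yields (2.3). The choices $\eta=0$ and $\eta=2v$ give $\|v\|_\lambda^2=N$. Taking $\eta-v$ to be a nonnegative test function shows that the distribution $\mu$ defined by (2.2) is nonnegative. A small test function supported in $\{v>0\}$ may be used with either sign, so $\mu$ vanishes on that set. ∎

Let $S(\lambda)=\int v_\lambda^2$.

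PROPOSITION 2.2. *The function $S$ is a decreasing bijection of $(0,\infty)$ onto itself. For $\lambda_1<\lambda_2$,*

$$\frac{S(\lambda_2)^2}{2N}\le\frac{S(\lambda_1)-S(\lambda_2)}{\lambda_2-\lambda_1}\le\frac{2S(\lambda_1)}{\lambda_1}. \tag{2.4}$$

PROOF. Write $v_j=v_{\lambda_j}$, $S_j=S(\lambda_j)$, $h=\lambda_2-\lambda_1$ and $e=\|v_1-v_2\|_{\lambda_1}$. Apply (2.3) at $\lambda_1$ with $\eta=v_2$ and at $\lambda_2$ with $\eta=v_1$, and add. The result is

$$2e^2\le h(S_1-S_2). \tag{2.5}$$

In particular $S_2\le S_1$, so that $S_1-S_2\le2(S_1/\lambda_1)^{1/2}e$. Also, since $\|v_1\|_{\lambda_1}^2=\|v_2\|_{\lambda_2}^2=N$,

$$hS_2=\|v_1\|_{\lambda_1}^2-\|v_2\|_{\lambda_1}^2\le2N^{1/2}e .$$

Squaring these two inequalities and using (2.5) gives (2.4). Thus $S$ is continuous and strictly decreasing. Since $\lambda S(\lambda)\le N$, it tends to zero at infinity.

Now let $\eta(x)=\eta_0(\lambda^{1/2}x)$, where $\eta_0$ is a nonnegative test function equal to $1$ near the origin. For small $\lambda$, (2.2) gives

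$$\sum_i v_\lambda(x_i)^{-1}\le\int v_\lambda L_\lambda\eta\le C\lambda^{1-d/4}S(\lambda)^{1/2},$$

with $C$ independent of $\lambda$. By Sobolev's inequality $v_\lambda(x_i)\le C(N+S(\lambda))^{1/2}$. As $d<4$, these bounds force $S(\lambda)\to\infty$ when $\lambda\to0$. ∎

THEOREM 2.1. *For $d\le3$ problem* (1.2) *has the unique solution $\hat f=v_\lambda^2/\beta$, where $\lambda$ is determined by $S(\lambda)=\beta$. For $d\ge4$ the penalized likelihood is unbounded on the smooth admissible densities.*

PROOF. For $d\le3$ the function $\beta^{-1/2}v_\lambda$ has unit $L^2$ norm, and the assertion follows from (2.1) and the definition of $v_\lambda$.

For $d\ge4$ a cut-off of $\log\log(1/|x-x_1|)$ is a nonnegative member of $H^2$ which tends to infinity at $x_1$. Add a Gaussian function to it, mollify, and normalize in $L^2$. As the mollifier shrinks, the penalty stays bounded, the values on $X$ stay away from zero, and the value at $x_1$ tends to infinity. ∎

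In statements about $\hat f$, the symbol $\lambda$ will denote the solution of $S(\lambda)=\beta$. Define the *critical weight* by

$$\beta_c=S(a^2)\quad\text{if } a>0,\qquad\qquad \beta_c=\infty\quad\text{if } a=0 .$$

Then $\beta\ge\beta_c$ if and only if $\lambda\le a^2$.

THEOREM 2.2. *Let $d\le3$ and $\beta\ge\beta_c$. Then*

$$(\beta\hat f)^{1/2}=\sum_{i=1}^N c_iK_\lambda(\cdot-x_i), \tag{2.6}$$

*where $(c_i)$ is the unique positive solution of*

$$c_i\sum_{j=1}^N K_\lambda(x_i-x_j)c_j=1,\qquad i=1,\dots,N. \tag{2.7}$$

*The estimate is positive everywhere, and the solutions of* (1.3) *are exactly $\pm\hat f^{1/2}$.*

PROOF. Write $K_i=K_\lambda(\cdot-x_i)$. Let $v$ be the unique maximizer of $J_\lambda$ in the set $D$ of members of $H^2$ which are nonnegative on $X$. It is an interior point of $D$, so the gradient vanishes there. This says that $v=\sum c_iK_i$ with $c_i=1/v(x_i)$, which is (2.7). Conversely, a positive solution of (2.7) gives a critical point of the strictly concave functional $J_\lambda$ in the interior of $D$, so there is only one such solution. By Lemma 1.1, $v$ is positive everywhere. Hence $v=v_\lambda$.

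Let $\eta\in H^2$ have no zero in $X$, and let $s_i$ be the sign of $\eta(x_i)$. The inequality $\log t^2\le2(|t|-1)$, with $t=c_i\eta(x_i)$, gives

$$\begin{aligned}J_\lambda(\eta)&\le\sum_i\log v(x_i)^2-2N+2\Big\langle\eta,\sum_i s_ic_iK_i\Big\rangle_\lambda-\|\eta\|_\lambda^2\\ &\le J_\lambda(v)-N+\sum_{i,j}s_is_jc_ic_jK_\lambda(x_i-x_j).\end{aligned}$$

If the signs are not all equal, the last sum is less than $N$, by (2.7) and the positivity of $K_\lambda$. If they are all equal, then $\eta$ or $-\eta$ lies in $D$. Thus $\pm v$ are the only maximizers of $J_\lambda$ on $H^2$, and the statement about (1.3) follows from (2.1). ∎

COROLLARY 2.1. *Let $d\le3$ and $a>0$. Let $M=K_{a^2}=M_{a^{1/2}}$, and let $(c_i)$ be the positive solution of* (2.7) *for this kernel. Then*

$$\beta_c=\sum_{i,j}c_ic_j\,(M*M)(x_i-x_j),\qquad\qquad \frac{N}{8a^2}\le\beta_c\le\frac{N}{a^2}. \tag{2.8}$$

PROOF. The formula is the integral of the square of (2.6) at $\lambda=a^2$. The lower bound follows from (1.6) and (2.7), and the upper bound from $\lambda S(\lambda)\le N$. ∎

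**3. The obstacle problem for the root density.** In this section the dimension $d\ge1$ is arbitrary, $a\ge0$ and $\lambda>a^2$. Thus $L=L_\lambda=(\Delta-a)^2+b^2$ with $b>0$. We say that a continuous function $u$ *solves the obstacle problem* in an open set $\Omega$ if, in the sense of distributions,

$$u\ge0\quad\text{and}\quad Lu\ge0\quad\text{in }\Omega,\qquad\qquad Lu=0\quad\text{in } P=\{u>0\}. \tag{3.1}$$

Such a function is smooth in $P$. We put $Z=\Omega\setminus P$ and write $B(z,r)$ for the open ball.

For $d\ge3$ let $G\sigma$ be the Newtonian potential of a measure $\sigma$, normalized by $-\Delta G\sigma=\sigma$. We shall need the maximum principle of Maria and Frostman (Landkof (1972), Chapter I): if $\sigma$ is a nonzero finite nonnegative measure with compact support, and $G\sigma\le c$ on its support, then $G\sigma\le c$ everywhere.

LEMMA 3.1. *If $u$ solves* (3.1), *then $\Delta u$ is locally bounded, $u\in C^1(\Omega)$, and at every $z\in Z\cap\bar P$*

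$$\liminf_{x\to z,\ x\in P}\Delta u(x)\ge0 .$$

PROOF. By adding variables on which $u$ does not depend we may assume $d\ge3$. The measure $\mu=Lu$ has its support in $Z$. Fix $z\in Z$ and a ball $B_0$ centered at $z$ with closure in $\Omega$, and let $\mu_0$ be the restriction of $\mu$ to $\bar B_0$. In $B_0$ the distribution $\Delta u-2au+G\mu_0$ has the bounded Laplacian $-\lambda u$. Hence $\Delta u$ is represented in $B_0$ by

$$W=h_0-G\mu_0 ,$$

with $h_0$ continuous. The function $W$ is upper semicontinuous, with values in $[-\infty,\infty)$. If it were negative at a point of $Z$, then $u$ would be strictly superharmonic near that point and could not have a minimum there. Therefore $W\ge0$ on $Z\cap B_0$. In particular $G\mu_0(z)<\infty$.

Given $\varepsilon>0$, we can thus choose a smaller concentric ball $B_1$ such that the restriction $\mu_1$ of $\mu$ to $\bar B_1$ satisfies $G\mu_1(z)<\varepsilon$. In $B_1$ we have $W=h_1-G\mu_1$ with $h_1$ continuous and $h_1(z)\ge0$. Choose a still smaller concentric ball $B_2$ such that $|h_1-h_1(z)|<\varepsilon$ on $\bar B_2$, and let $\mu_2$ be the restriction of $\mu$ to $\bar B_2$. On the support of $\mu_2$,

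$$G\mu_2\le G\mu_1\le h_1\le h_1(z)+\varepsilon .$$

By the maximum principle, $G\mu_2\le h_1(z)+\varepsilon$ everywhere; this is trivial if $\mu_2=0$. The potential $G(\mu_1-\mu_2)$ is continuous in $B_2$, and so is less than $\varepsilon$ near $z$. It follows that $W\ge-3\varepsilon$ near $z$.

This proves the last assertion. Since also $W\le h_0$, the Laplacian of $u$ is locally bounded, and therefore $u\in C^1$. ∎

Fix a unit vector $\theta$ and a number $\gamma\ge0$, and let $U=u+\gamma\exp(a^{1/2}\theta\cdot x)$. The added term is annihilated by $\Delta-a$. In $P$ define

$$p=\nabla\log U,\qquad g=|p|^2,\qquad q=\frac{\Delta U-aU}{U}=\frac{\Delta u-au}{U},\qquad \mathcal D=\Delta+2p\cdot\nabla .$$

Let $H$ be the Hessian of $\log U$, and $|H|$ its Hilbert–Schmidt norm. Then

$$\operatorname{tr}H=q+a-g,\qquad \mathcal Dq=-q^2-b^2u/U,\qquad \mathcal Dg=2|H|^2+2p\cdot\nabla q . \tag{3.2}$$

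The first identity is immediate. The second follows on comparing $\Delta(qU)=U\mathcal Dq+q(q+a)U$ with the equation $(\Delta-a)(qU)=-b^2u$. The third follows from the first and the formula $\Delta g=2|H|^2+2p\cdot\nabla\operatorname{tr}H$.

For $\gamma=0$ the second identity is an equation of Riccati type. We shall use it to force $q$ to infinity within a bounded distance. For this the drift $p$ must be controlled by $q$, uniformly up to the zero set.

PROPOSITION 3.1. *For every $k\ge4(d+1)$ there is a constant $m=m(d,k)>0$ with the following property. If $u$ solves* (3.1), *$u(z)>0$ and $\bar B(z,r)\subset\Omega$, then at the point $z$*

$$\frac{|\nabla u|^2}{u^2}\le(1+8k^{-1/2})\,a+k\,\frac{\Delta u-au}{u}+\frac{m}{r^2}. \tag{3.3}$$

PROOF. Take $\gamma>0$ and put

$$F=g-a-kq,\qquad T=g-a-q,\qquad E=T^2/d+kq^2 .$$

Since $\nabla g=2Hp$, we have $k\nabla q=2Hp-\nabla F$. Hence (3.2) gives

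$$\Delta F+(2+2/k)\,p\cdot\nabla F\ge2|H|^2+(4/k)\,p\cdot Hp+kq^2 .$$

Now $(4/k)|H|g\le|H|^2+4g^2/k^2$, and $|H|^2\ge(\operatorname{tr}H)^2/d=T^2/d$. Consequently

$$\Delta F+(2+2/k)\,p\cdot\nabla F\ge E-4g^2/k^2\qquad\text{in }P. \tag{3.4}$$

We have $g-a=T+q$ and $F=T-(k-1)q$. By the Cauchy–Schwarz inequality and the choice of $k$,

$$|g-a|\le((d+1)E)^{1/2}\le\tfrac14kE^{1/2},\qquad F^2\le(d+k)E\le2kE . \tag{3.5}$$

In $B(z,r)$ let $\zeta(x)=r^2(r^2-|x-z|^2)^{-2}$. Differentiation shows that $|\nabla\zeta|\le4\zeta^{3/2}$ and $\Delta\zeta\le(4d+24)\zeta^2$. We claim that, for $m$ large,

$$F\le8k^{-1/2}a+m\zeta\qquad\text{in }P\cap B(z,r). \tag{3.6}$$

By Lemma 3.1 and the positivity of $\gamma$, the function $F$ is bounded on this set, while $\zeta$ tends to infinity at the boundary of the ball. At a point of $Z$ both $u$ and $\nabla u$ vanish. On approaching such a point from $P$ we therefore have $g\to a$ and, by Lemma 3.1, $\liminf q\ge0$; thus $\limsup F\le0$. If (3.6) fails, it follows that the difference of its two sides has a positive maximum at a point of the open set $P\cap B(z,r)$.

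At that point $F>0$, so $E>0$, and (3.5) gives

$$8k^{-1/2}a\le(2kE)^{1/2},\qquad m\zeta\le(2kE)^{1/2}.$$

The first inequality and (3.5) yield $g\le(2^{1/2}/8+1/4)kE^{1/2}$. Hence $4g^2/k^2\le\frac34E$ and $|p|\le k^{1/2}E^{1/4}$. Furthermore $\nabla F=m\nabla\zeta$ and $\Delta F\le m\Delta\zeta$ at the maximum. Substituting in (3.4), we obtain

$$\begin{aligned}\tfrac14E&\le(4d+24)\,m\zeta^2+12\,m|p|\,\zeta^{3/2}\\ &\le\left[2k(4d+24)\,m^{-1}+12k^{1/2}(2k)^{3/4}m^{-1/2}\right]E .\end{aligned}$$

This is impossible if $m=m(d,k)$ is large enough, and (3.6) is established. Evaluate it at $z$ and let $\gamma\to0$ to obtain (3.3). ∎

The coefficient of $a$ in (3.3) tends to $1$ as $k\to\infty$. This is what produces the sharp constant in the next theorem.

THEOREM 3.1. *For every $\varepsilon>0$ there is a constant $C=C(d,\varepsilon)$ with the following property. Let $a\ge0$ and $\lambda>a^2$. If $u$ solves* (3.1) *in a ball $B(z,R)$ with*

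$$R>(1+\varepsilon)\frac{\pi}{\omega}+\frac{C}{\kappa},$$

*then $u(z)=0$.*

PROOF. We use the notation above with $\gamma=0$. Fix $k\ge4(d+1)$ so large that $(1+1/k)(1+8k^{-1/2})^{1/2}\le1+\varepsilon/2$, and let $m$ be given by Proposition 3.1. Put

$$\ell=b^{-1/2},\qquad \Gamma=\left((1+8k^{-1/2})a+mb\right)^{1/2},\qquad A=(2+2/k)\Gamma+d/\ell ,$$

and define

$$\Psi(t)=\int_{-\infty}^t\left[\frac{A}{s^2+b^2}+\frac{2k^{1/2}}{(s^2+b^2)^{3/4}}\right]ds .$$

Then $0<\Psi<\Psi(\infty)\le\pi A/b+12k^{1/2}\ell$. Since $a\le\kappa^2$ and $b=2\kappa\omega$, there is $C_1=C_1(d,k)$ such that

$$\Psi(\infty)+3\ell\le\Big(1+\frac\varepsilon2\Big)\frac\pi\omega+\frac{C_1}{(2\kappa\omega)^{1/2}}\le(1+\varepsilon)\frac\pi\omega+\frac{C_1^2}{8\varepsilon\kappa}.$$

It is therefore enough to derive a contradiction from $R>\Psi(\infty)+3\ell$ and $u(z)>0$.

Let $B'=B(z,R-2\ell)$. Proposition 3.1 with $r=\ell$ gives $g\le\Gamma^2+kq$ on $P\cap\bar B'$. On this set, with $\sigma=q^2+b^2$, we thus have

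$$q\ge-\Gamma^2/k,\qquad |p|\le\Gamma+k^{1/2}\sigma^{1/4},\qquad\text{and}\qquad |p|\le\Gamma\ \text{ where } q<0 . \tag{3.7}$$

Let $\chi(x)=(\ell^2+|x-z|^2)^{1/2}$, so that $|\nabla\chi|\le1$ and $\Delta\chi\le d/\ell$. For $\tau>0$ consider on $P\cap\bar B'$ the function

$$Y=\Psi(q)+\chi-\tau\log u .$$

It tends to $+\infty$ at points of $Z$, so it attains its minimum. On $P\cap\partial B'$ it is at least $R-2\ell-\tau\log\max_{\bar B'}u$, whereas $Y(z)\le\Psi(\infty)+\ell-\tau\log u(z)$. For all small $\tau$ the minimum is therefore attained in the open set $P\cap B'$. At the minimum point $\Psi'(q)\nabla q=\tau p-\nabla\chi$ and, by (3.2),

$$0\le\mathcal DY=-\sigma\Psi'(q)+\Psi''(q)|\nabla q|^2+\mathcal D\chi-\tau(q+a+g). \tag{3.8}$$

From the definition of $\Psi$ and (3.7),

$$\sigma\Psi'(q)=A+2k^{1/2}\sigma^{1/4},\qquad \mathcal D\chi\le d/\ell+2\Gamma+2k^{1/2}\sigma^{1/4},\qquad q+a+g\ge-\Gamma^2/k .$$

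If $q\ge0$, then $\Psi''(q)\le0$. If $q<0$, then

$$\Psi''(q)\le2|q|\Psi'(q)/\sigma\le2|q|\Psi'(q)^2/A ,$$

and (3.7), together with $A\ge2\Gamma$, gives

$$\Psi''(q)|\nabla q|^2\le\frac{2|q|}{A}\,|\tau p-\nabla\chi|^2\le\frac{\Gamma}{k}(1+\tau\Gamma)^2 .$$

In either case (3.8) implies

$$0\le\frac{\Gamma}{k}\left[-2+(1+\tau\Gamma)^2+\tau\Gamma\right],$$

which is false for small $\tau$. ∎

The theorem depends on the order of the operator. For odd $s$ the function $\exp(\theta\cdot x)$ is a positive solution of $(-\Delta)^su+u=0$ in the whole space, so there is no analogue for these operators of order $2,6,10,\dots$.

**4. The estimator below the critical weight.** In the four propositions of this section we assume that $d\le3$ and $\beta<\beta_c$. Then $\lambda>a^2$, and the numbers $\kappa$ and $\omega$ of (1.5) are positive. We write $v=v_\lambda=(\beta\hat f)^{1/2}$, and denote by $\nu=L_\lambda v$ the nonnegative measure in (2.2).

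PROPOSITION 4.1. *For every $\varepsilon>0$ we have $\hat f(x)=0$ whenever*

$$\operatorname{dist}(x,X)>(1+\varepsilon)\frac\pi\omega+\frac{C_\varepsilon}{\kappa}, \tag{4.1}$$

*where $C_\varepsilon$ depends only on $\varepsilon$. The measure $\mu$ is finite and is carried by the boundary of $\{\hat f>0\}$, and*

$$v=\sum_{i=1}^N\frac{K_\lambda(\cdot-x_i)}{v(x_i)}+K_\lambda*\mu . \tag{4.2}$$

*No solution of* (1.3), *global or local, has square $\hat f$.*

PROOF. By Proposition 2.1, $v$ solves the obstacle problem in $R^d\setminus X$, so the first assertion is Theorem 3.1. The measure $\mu$ vanishes where $v>0$, and also in the interior of the zero set, where $L_\lambda v=0$. It is thus carried by the boundary of $\{v>0\}$, which is compact. Taking Fourier transforms in (2.2) gives (4.2).

Suppose that $u$ is a local solution of (1.3) with $u^2=\hat f$. Then $u$ has no zero in $X$, and by the multiplier rule there is a real $\lambda'$ such that $(\beta\Delta^2-\alpha\Delta+\lambda')u=0$ in $R^d\setminus X$. This equation is elliptic with constant coefficients, so $u$ is real analytic there. Having compact support, $u$ vanishes on every unbounded component of $R^d\setminus X$. The closure of such a component contains a sample point, and we have a contradiction. ∎

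The last assertion also applies to the *pseudo estimate* of de Montricher, Tapia and Thompson, for which (1.3) is restricted to functions nonnegative on $X$. Indeed, a solution of that problem is a local solution of (1.3).

We next bound the support from the inside.

PROPOSITION 4.2. *The support of $\hat f$ has width at least $\pi/\omega$ in every direction. Moreover there is an absolute constant $C_0$ such that $\hat f(x)>0$ whenever*

$$\operatorname{dist}(x,X)\le\frac\pi\omega-\frac1\kappa\log\frac{C_0N\kappa^3}{\omega^3}. \tag{4.3}$$

PROOF. Put $\rho=\pi/\omega$. For a unit vector $\theta$ and a real number $t_0$, the function $e^{\kappa\theta\cdot x}\cos(\omega(\theta\cdot x-t_0))$ is annihilated by $L_\lambda$. Since $v$ has compact support, the integral of this function against $\nu$ is zero. The function is positive in the slab $|\theta\cdot x-t_0|<\rho/2$, and $\nu$ is a nonzero nonnegative measure carried by the support of $v$. Hence the support lies in no such slab, which is the first assertion.

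In the rest of the proof $c$ and $C$ denote positive absolute constants. Let $V=\max v$. The reproducing property, Proposition 2.1 and (1.6) give

$$V^2\le NK_\lambda(0)\le NM_\kappa(0)\le CN\kappa^{d-4}. \tag{4.4}$$

Regard $v$ as a function on $R^3$ which does not depend on the last $3-d$ coordinates, and let $\tilde\nu$ be the product of $\nu$ with Lebesgue measure in those coordinates. Then $L_\lambda v=\tilde\nu$ in $R^3$. By (4.2) and Lemma 1.1, $v=K*\tilde\nu$, where $K$ is the three-dimensional kernel $K_\lambda$ in (1.7).

Test the equation $L_\lambda v=\tilde\nu$ against a cut-off function of scale $1/\kappa$. Since $a\le\kappa^2$ and $\lambda\le4\kappa^4$, we find that every ball of radius $1/\kappa$ in $R^3$ has $\tilde\nu$-measure at most $C\kappa V$.

Fix $x\in R^d\subset R^3$. For $j=0,1,\dots$ the shell $\rho+j/\kappa\le|y-x|<\rho+(j+1)/\kappa$ is covered by $C(\kappa\rho+j+1)^2$ such balls, and on it $|K(x-y)|\le e^{-\kappa\rho-j}/(8\pi\kappa)$. As $\kappa\rho\ge\pi$, summation gives

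$$\int_{|y-x|\ge\rho}|K(x-y)|\,d\tilde\nu(y)\le CV(\kappa\rho)^2e^{-\kappa\rho}. \tag{4.5}$$

For $|y-x|<\rho$ the kernel is positive. Suppose that $t=|x-x_i|\le\rho-2/\kappa$ for some $i$. The ball of radius $1/\kappa$ about $x_i$ in $R^3$ has $\tilde\nu$-measure at least $c\kappa^{d-3}/V$, because $\nu$ has mass at least $1/V$ at $x_i$. On this ball $|y-x|\le t+1/\kappa\le\rho-1/\kappa$. The inequality $\sin s\ge s(1-s/\pi)$, valid on $[0,\pi]$, shows that there $K(x-y)\ge c\kappa^{-1}(\kappa\rho)^{-1}e^{-\kappa t}$. With (4.5) we obtain

$$v(x)\ge c\,\kappa^{d-4}V^{-1}(\kappa\rho)^{-1}e^{-\kappa t}-CV(\kappa\rho)^2e^{-\kappa\rho}.$$

By (4.4) the right side is positive if $e^{\kappa(\rho-t)}\ge C_0N(\kappa/\omega)^3$ with $C_0$ large enough. If $C_0\ge e^2$, this condition also ensures $t\le\rho-2/\kappa$. ∎

The numbers $\kappa$ and $\omega$ depend on the sample through $\lambda$. The next result determines $\lambda$ up to an absolute factor.

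PROPOSITION 4.3. *We have $N/32\le\lambda\beta\le N$.*

PROOF. The upper bound is $\lambda S(\lambda)\le N$. Since $v$ vanishes on the support of $\mu$, we have $\int v\,d\nu=N$. By (4.2) and (1.6),

$$N=\iint K_\lambda(x-y)\,d\nu(x)\,d\nu(y)\le8\kappa^4\int(M_\kappa*\nu)^2 .$$

The function $M_\kappa*\nu$ is obtained from $v$ by the Fourier multiplier

$$\frac{|\xi|^4+2a|\xi|^2+\lambda}{(|\xi|^2+\kappa^2)^2}\le\frac{(|\xi|^2+\lambda^{1/2})^2}{(|\xi|^2+\kappa^2)^2}\le\frac{\lambda}{\kappa^4}.$$

As $\int v^2=\beta$, Plancherel's theorem gives $N\le8\lambda^2\beta/\kappa^4\le32\lambda\beta$. ∎

PROPOSITION 4.4. *If $d=1$, then $v$ is a spline of class $C^2$ whose pieces are linear combinations of $e^{\pm\kappa t}\cos\omega t$ and $e^{\pm\kappa t}\sin\omega t$. It has at most $2N$ knots besides the sample points.*

PROOF. Let $s<t$ be zeros of $v$ in the same component of $R\setminus X$. Since $v$ is nonnegative and of class $C^1$, its derivative vanishes at $s$ and $t$. Replacing $v$ by zero on $[s,t]$ therefore gives a nonnegative member of $H^2$, and does not decrease $J_\lambda$. By uniqueness $v$ vanishes on $[s,t]$.

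Thus the zeros in each component form an interval, possibly empty or degenerate. The boundary of $\{v>0\}$ has at most two points in each bounded component and, by Proposition 4.1, one in each unbounded component. Hence $\mu$ consists of at most $2N$ atoms. Equation (2.2) now shows that $v'''$ is locally of bounded variation, and that $L_\lambda v=0$ away from these atoms and the sample points. ∎

We can now state the main result.

THEOREM 4.1. *Let $d\le3$, $\alpha\ge0$ and $\beta>0$, and let $x_1,\dots,x_N$ be any points of $R^d$. The second maximum penalized likelihood estimate $\hat f$ of Good and Gaskins exists and is unique. Let $\beta_c$ be given by* (2.8) *with $a=\alpha/(2\beta)$ if $\alpha>0$, and let $\beta_c=\infty$ if $\alpha=0$.*

(i) *If $\beta\ge\beta_c$, then $\hat f$ is positive everywhere and is given by* (2.6). *Every solution of* (1.3) *has square $\hat f$.*

(ii) *If $\beta<\beta_c$, then $\hat f$ has compact support and is given by* (4.2). *It vanishes on the set* (4.1) *and is positive on the set* (4.3). *No global or local solution of* (1.3) *has square $\hat f$. For $d=1$ its square root is an exponential-trigonometric spline with at most $3N$ knots.*

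*Whatever the sample, case* (i) *holds if $\alpha^2\ge4\beta N$, and case* (ii) *holds if $\alpha^2<\beta N/2$.*

PROOF. Combine Theorems 2.1 and 2.2 with Propositions 4.1, 4.2 and 4.4. The last sentence follows from (2.8), since $a^2\beta=\alpha^2/(4\beta)$. ∎

COROLLARY 4.1. *Let $d\le3$. Fix the sample and the ratio $a>0$, and let $\beta$ increase to $\beta_c$. Then $\omega/(\beta_c-\beta)^{1/2}$ remains between two positive constants. For each $\varepsilon\in(0,1)$ and all $\beta<\beta_c$ close enough to $\beta_c$,*

$$B\big(0,(1-\varepsilon)\pi/\omega\big)\subset\{\hat f>0\}\subset B\big(0,(1+\varepsilon)\pi/\omega\big).$$

*In particular the constant $\pi$ in* (4.1) *cannot be decreased.*

PROOF. By Proposition 2.2, $\lambda$ decreases to $a^2$, and $\lambda-a^2$ is comparable to $\beta_c-\beta$. By (1.5) so is $\omega^2$, while $\kappa\to a^{1/2}$. The terms $C_\varepsilon/\kappa$ and $\kappa^{-1}\log(C_0N\kappa^3/\omega^3)$ are therefore $o(1/\omega)$, and so is $\max_i|x_i|$. Now apply (4.3), and (4.1) with $\varepsilon/2$ in place of $\varepsilon$. ∎

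COROLLARY 4.2. *Let $d\le3$ and $\alpha^2\le\beta N/16$. Then, with an absolute constant $C$,*

$$\hat f(x)=0\qquad\text{whenever}\qquad\operatorname{dist}(x,X)>C(\beta/N)^{1/4}.$$

*No radius of smaller order has this property for all samples.*

PROOF. Case (ii) of Theorem 4.1 holds. By Proposition 4.3, $a^2\le N/(64\beta)\le\lambda/2$. Hence

$$\kappa^2\ge\omega^2\ge\tfrac12(1-2^{-1/2})\lambda^{1/2}\ge\tfrac12(1-2^{-1/2})\big(N/(32\beta)\big)^{1/2},$$

and the first assertion is (4.1) with $\varepsilon=1$. On the other hand $\omega^4\le\lambda\le N/\beta$, so by Proposition 4.2 the support has width at least $\pi(\beta/N)^{1/4}$. When the sample points coincide, it therefore reaches a distance of at least half this amount from $X$. ∎

## REFERENCES

[1] BERNIS, F. (1984). Compactness of the support for some nonlinear elliptic problems of arbitrary order in dimension $N$. *Comm. Partial Differential Equations* **9** 271–312.

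[2] BERNIS, F., HULSHOF, J. and QUIRÓS, F. (2000). The "linear" limit of thin film flows as an obstacle-type free boundary problem. *SIAM J. Appl. Math.* **61** 1062–1079.

[3] CAFFARELLI, L. A. and FRIEDMAN, A. (1979). The obstacle problem for the biharmonic operator. *Ann. Scuola Norm. Sup. Pisa Cl. Sci.* (4) **6** 151–184.

[4] CHENG, S. Y. and YAU, S. T. (1975). Differential equations on Riemannian manifolds and their geometric applications. *Comm. Pure Appl. Math.* **28** 333–354.

[5] DE MONTRICHER, G. F., TAPIA, R. A. and THOMPSON, J. R. (1975). Nonparametric maximum likelihood estimation of probability densities by penalty function methods. *Ann. Statist.* **3** 1329–1348.

[6] EGGERMONT, P. P. B. and LARICCIA, V. N. (1999). Optimal convergence rates for Good's nonparametric maximum likelihood density estimator. *Ann. Statist.* **27** 1600–1615.

[7] FAZLY, M., WEI, J. and XU, X. (2015). A pointwise inequality for the fourth-order Lane–Emden equation. *Anal. PDE* **8** 1541–1563.

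[8] FREHSE, J. (1973). On the regularity of the solution of the biharmonic variational inequality. *Manuscripta Math.* **9** 91–103.

[9] GOOD, I. J. and GASKINS, R. A. (1971). Nonparametric roughness penalties for probability densities. *Biometrika* **58** 255–277.

[10] JIANG, G., LI, M. and WANG, Z. (2026). A Cheng–Yau type estimate for positive biharmonic functions. arXiv:2609.05965.

[11] KLONIAS, V. K. (1982). Consistency of two nonparametric maximum penalized likelihood estimators of the probability density function. *Ann. Statist.* **10** 811–824.

[12] KLONIAS, V. K. (1984). On a class of nonparametric density and regression estimators. *Ann. Statist.* **12** 1263–1284.

[13] KOZDOBA, M., PERETS, B. and MANNOR, S. (2023). Sobolev space regularised pre density models. arXiv:2307.13763.

[14] LANDKOF, N. S. (1972). *Foundations of Modern Potential Theory.* Springer, New York.

[15] LI, P. and YAU, S. T. (1986). On the parabolic kernel of the Schrödinger operator. *Acta Math.* **156** 153–201.

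[16] NGÔ, Q. A., NGUYEN, V. H. and PHAN, Q. H. (2018). A pointwise inequality for a biharmonic equation with negative exponent and related problems. arXiv:1705.02726.
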